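# On the Logarithmic Order at Which Moment Bounds Approach the Normal Value

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider maximizing a random linear objective over $m$ points, when the coefficient vector is only known to have the same moments up to order $k$ as a multivariate normal vector. We show that the tight moment bounds approach the normal expected optimal value if and only if $k/\log m\to\infty$. Here the error is measured relative to the Gaussian width of the feasible set and uniformly over instances. Order $O(\epsilon^{-4}\log m)$ gives error $\epsilon$ in every dimension, for every mean and covariance. For even $k\le\log m$, the worst error is of order $m^{1/k}\sqrt{k/\log m}$. The upper bound for high orders follows from an approximation of the whole distribution of the optimal value, which also holds for reference laws with a bounded density relative to a normal law. For normal moments, the semidefinite relaxation reaches error $\epsilon$ at order $O(\epsilon^{-3/2}\log^{5/2}(m/\epsilon))$. We give applications to integer programs, random walks and best-worst choice.

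**Keywords** Moment bounds · Majorizing measures · Limited independence · Choice model

## 1 Introduction

Let $\mathcal X=\{x_1,\dots,x_m\}\subset\mathbb R^n$ with $m\ge2$, and let

$$Z(c)=\max\{c'x\mid x\in\mathcal X\}.$$

The points may be listed explicitly or may be the feasible solutions of an integer program. Let $\tilde g$ be normal with mean $\mu$ and covariance $\Sigma\succeq0$. We say that $\tilde c$ *matches* $\tilde g$ to order $k$ if $Ep(\tilde c)=Ep(\tilde g)$ for all polynomials $p$ of degree at most $k$. The moment bound of order $k$ is

$$Z_k^*=\sup\{EZ(\tilde c)\mid \tilde c\text{ matches }\tilde g\text{ to order }k\}.\tag{1}$$

Natarajan and Teo [15] compute $Z_2^*$ with a compact semidefinite program. For random walks and choice models, they assess the result against a simulation of $\tilde g$. The agreement is only partial: their best-worst choice probabilities differ from the simulated ones by 0.29 on average in total variation. We ask how many moments it takes to close such gaps.

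The natural scale is the Gaussian width $W=E\max_j(\tilde g-\mu)'x_j$, which equals $EZ(\tilde g)$ when $\mu=0$. Define

$$\Gamma(m,k)=\sup\frac{|EZ(\tilde c)-EZ(\tilde g)|}{W}.$$

The supremum runs over all dimensions, all sets of at most $m$ points, all normal vectors with $W>0$, and all $\tilde c$ that match $\tilde g$ to order $k$. After a review of earlier work in Section 2, we prove the following.

(a) In Sections 3.1 and 3.2, we show that moments of order proportional to $\log m$ determine the distribution of $Z(\tilde c)$, up to a small shift and a small error in probability. The reference law may be normal or have a bounded density relative to a normal law.

(b) In Section 3.3, we show that for even $k\ge\log m$ and an absolute constant $C$,

$$\frac1C\Big(\frac{\log m}{k}\Big)^{4}\le\Gamma(m,k)\le C\Big(\frac{\log m}{k}\Big)^{1/4}.$$

For even $k\le\log m$, we find $\Gamma(m,k)$ up to a constant factor.

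(c) In Section 3.4, we prove a dimension-free rate for the semidefinite relaxation of (1), at an order that grows like $\log^{5/2}m$.

(d) In Sections 4 and 5, we treat integer programs, the range of dependent variables and probit choice probabilities.

### 1.1 Terminology and Notation

Random vectors carry a tilde, $|\cdot|$ is the Euclidean norm, and $\mathcal P_d$ is the space of polynomials of degree at most $d$. The letter $C$ denotes a positive absolute constant that may change between occurrences. The standard normal law is $\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$.

A vector that shares two moments with a law on an affine subspace lies in that subspace almost surely. An affine change of variables therefore gives the *standard form*

$$\tilde g\sim\gamma,\qquad Z(y)=\max_{j\in[m]}(a_j+x_j'y),\qquad W=E\max_jx_j'\tilde g,\qquad\sigma=\max_j|x_j|.$$

In the original variables, $\sigma^2=\max_jx_j'\Sigma x_j$. Conversely, arbitrary intercepts $a_j$ can be produced by one deterministic coordinate. All proofs use the standard form.

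Since $E\max(x_i'\tilde g,x_j'\tilde g)=|x_i-x_j|/\sqrt{2\pi}$, the points have diameter at most $\sqrt{2\pi}\,W$. When only expectations matter, we may translate the points so that $x_1=0$. Then $\sigma\le\sqrt{2\pi}\,W$.

## 2 Literature Review

Two lines of work bear on the question: the computation of moment bounds, and comparisons with normal vectors.

### 2.1 Semidefinite Programming Bounds

Bertsimas and Popescu [3] and Lasserre [11] developed semidefinite programs for moment problems of general order. Mishra, Natarajan, Tao and Teo [14] proposed the second order bound as an alternative to the probit model. Natarajan and Teo [15] reduced the size of that program and linked it to the convex hull of the quadratic lifts of $\mathcal X$. These works do not quantify how the distance from $Z_k^*$ to the normal value depends on $m$ and $k$.

### 2.2 Comparison with Normal Vectors

Talagrand's majorizing measure theorem [19] and chaining with moments give $Z_k^*\le CW$ when $\mu=0$ and $k\ge C\log m$. This argument loses a constant factor however large $k$ is.

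Small errors can be obtained from polynomials that sandwich the indicator of the polyhedron $\{Z\le z\}$, as in Gopalan, O'Donnell, Wu and Zuckerman [8]. The best published degree we know of is $\widetilde O(m^3)$ at constant error, due to Klivans, Stavropoulos and Vasilyan [10]. Bazzi [1] obtained degree $O(\log^2m)$ for Boolean formulas with $m$ clauses, and [21] treats a single polynomial inequality. The generators of Harsha, Klivans and Meka [9] and O'Donnell, Servedio and Tan [16] have seeds polylogarithmic in $m$, and Meka [12] approximates $W$ deterministically. These three works use specially constructed distributions, whereas (1) ranges over every distribution with the given moments.

We borrow several tools. Squares of approximating polynomials appear in [1]. The Taylor expansion of a band-limited cutoff is used by Diakonikolas, Kane and Nelson [5]. De, Nadimpalli, O'Donnell and Servedio [4] use Talagrand's partitions to approximate a Gaussian supremum. Our new step is to assign a surrogate optimal value to every subproblem in these partitions and to show that neighboring surrogates are consistent. Chaining is then applied only to the inconsistencies, so its constant multiplies a small quantity.

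## 3 Main Results

### 3.1 Polynomials That Separate Sets

Let $T_sF(y)=EF(e^{-s}y+\sqrt{1-e^{-2s}}\,\tilde g)$. We use two standard facts. The first is hypercontractivity: $\|p\|_4\le3^{d/2}\|p\|_2$ for $p\in\mathcal P_d$. The second is concentration: $P(f(\tilde g)-Ef(\tilde g)>\Delta r)\le e^{-r^2/2}$ for $\Delta$-Lipschitz $f$.

If two standard normal vectors have cross-covariance $e^{-t}I$, concentration gives

$$P\big(f(\tilde g_1)-f(\tilde g_2)>\Delta r\big)\le e^{-r^2/(4t)}.\tag{2}$$

To see this, write $\tilde g_i=e^{-t/2}\tilde z_0+\sqrt{1-e^{-t}}\,\tilde z_i$ with independent standard normal vectors. Given $\tilde z_0$, the difference has mean zero and is $\sqrt{2t}\,\Delta$-Lipschitz in $(\tilde z_1,\tilde z_2)$.

The first lemma is a dual form of the tail space estimates of Mendel and Naor [13] and Eskenazis and Ivanisvili [7].

**Lemma 1** *For $F\in L^4(\gamma)$, $0<s\le1$ and $d\ge1$, there is $p\in\mathcal P_d$ with*

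$$\|T_sF-p\|_4\le\exp(-ds^{3/2}/3)\,\|F\|_4.$$

*Proof:* By density, we may assume that $F$ is a polynomial. Let $U_z$ multiply the Hermite component of degree $l$ by $z^l$, so that $T_s=U_{e^{-s}}$. By the theorem of Weissler [20] and Epperson [6], $U_z$ is a contraction of complex $L^4(\gamma)$ when $|1-z^2|\le2(1-|z|^2)$.

With $w=(1-z)/(1+z)$, the interior of this region is $|\arg w|<\pi/3$. The function $\varphi(z)=(1-w^{3/2})/(1+w^{3/2})$ maps it conformally onto the unit disc, and $\varphi(0)=0$.

The class of $U_zF$ in $L^4/\mathcal P_d$ is holomorphic in $z$, has norm at most $\|F\|_4$, and vanishes to order at least $d+1$ at zero. By the Schwarz lemma, its norm is at most $|\varphi(z)|^{d+1}\|F\|_4$. At $z=e^{-s}$ we have $w=\tanh(s/2)\ge s/3$, so $0\le\varphi(z)\le\exp(-2w^{3/2})\le\exp(-s^{3/2}/3)$. Take the real part of a best approximation. □

For the rest of this subsection, fix $0<\delta\le1$ and $1\le L\le\bar H$, and set

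$$s=\delta^2/256,\qquad d=\lceil6s^{-3/2}\bar H\rceil.\tag{3}$$

**Definition 1** For each Borel set $A$, let $p_A\in\mathcal P_d$ be a polynomial with $\|p_A-T_s1_A\|_4\le e^{-2\bar H}$, as given by Lemma 1. We take $p_{\mathbb R^n}=1$.

The next lemma transfers an inequality that holds on two sets to the point $\tilde c$, provided that neither of the two polynomials is negligible at $\tilde c$.

**Lemma 2** *Let $\theta\le e^L\gamma$ be a probability measure, and let $\tilde c$ match $\theta$ to order $10d$. Let $L\le H\le\bar H$, $\Delta>0$ and $h=\delta\Delta\sqrt H$. Suppose that $f$ and $\lambda$ are $\Delta$-Lipschitz, that $\lambda$ is affine, and that*

$$f(y_1)-f(y_2)+\lambda(y_1)\le0\qquad\forall y_1\in A,\ y_2\in B.\tag{4}$$

*Then $E\big[p_A(\tilde c)^2p_B(\tilde c)^2\,1\{\lambda(\tilde c)\ge h\}\big]\le Ce^{-H}$.*

*Proof:* By scaling, assume $\Delta=1$. Put $Q=p_A^2p_B^2$. Since $\|p_A\|_4,\|p_B\|_4\le2$, we have $E_\gamma Q\le16$. Hypercontractivity gives $\|Q\|_2\le16\cdot9^d$.

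*Step 1: The estimate under $\gamma$.* Given $\tilde g$, draw $\tilde g_1$ and $\tilde g_2$ independently from the kernel of $T_s$. We have $0\le T_s1_A,T_s1_B\le1$ and $\|p_Ap_B-T_s1_A\,T_s1_B\|_2\le3e^{-2\bar H}$. Hence

$$E_\gamma[Q1\{\lambda>h/2\}]\le2P\big(\tilde g_1\in A,\ \tilde g_2\in B,\ \lambda(\tilde g)>h/2\big)+18e^{-4\bar H}.$$

On the event on the right, (4) forces $\lambda(\tilde g)-\lambda(\tilde g_1)$ or $f(\tilde g_2)-f(\tilde g_1)$ to exceed $h/4$. By (2) with $t\le2s$, each has probability at most $e^{-2H}$. Thus

$$E_\gamma[Q1\{\lambda>h/2\}]\le Ce^{-2H}.\tag{5}$$

*Step 2: A smooth cutoff.* Let $\tilde\xi$ have density proportional to $(\sin t/t)^{2q}$, where $q=\lceil H\rceil$. Comparing the tails with the mass on $[-1,1]$ gives $P(|\tilde\xi|>4)\le4(4\sin1)^{-2q}\le4e^{-2H}$.

Put $\psi(t)=2P(h\tilde\xi/8\le t-h)$. Then $0\le\psi\le2$, $\psi\ge1$ on $[h,\infty)$, and $\psi\le4e^{-2H}$ on $(-\infty,h/2]$. By (5), $E_\gamma[Q\psi(\lambda)]\le Ce^{-2H}$.

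The function $\psi$ is entire of exponential type at most $\omega=16q/h\le32\sqrt H/\delta$. Bernstein's inequality therefore gives $|\psi^{(D)}|\le2\omega^D$ on $\mathbb R$ for every $D$.

*Step 3: Passing to $\tilde c$.* Let $D=6d$ and $\ell=\lambda-\lambda(0)$. By Taylor's theorem, $\psi(\lambda)$ differs from a polynomial of degree less than $D$ by at most $2(\omega\ell)^D/D!$. Multiply by $Q$, match moments up to order $4d+D=10d$, and use $\theta\le e^L\gamma$. This gives

$$E[Q(\tilde c)\psi(\lambda(\tilde c))]\le e^L\Big(E_\gamma[Q\psi(\lambda)]+4\|Q\|_2\frac{\|(\omega\ell)^D\|_2}{D!}\Big).$$

By (3), $\omega^2\le d/24$. Hence $\|(\omega\ell)^D\|_2/D!\le(e\omega\sqrt{2/D})^D\le e^{-6d}$. The right side is therefore at most $Ce^{L-2H}\le Ce^{-H}$. □

### 3.2 The Distribution of the Optimal Value

We recall the majorizing measure theorem. For $u\subseteq[m]$, let $\Delta_u$ be the diameter of $\{x_j\mid j\in u\}$.

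**Lemma 3 (Talagrand [19])** *There are partitions $\mathcal U_1,\mathcal U_2,\dots$ of $[m]$, each refining the previous one, with $|\mathcal U_i|\le2^{2^i}$ and*

$$\sum_{i\ge1}2^{i/2}\Delta_{u_i(j)}\le CW\qquad\forall j\in[m].$$

*Here $u_i(j)$ is the block of $\mathcal U_i$ that contains $j$.*

We may take $\mathcal U_i$ to consist of singletons as soon as $2^{2^i}\ge m$. Assume $\sigma>0$, since otherwise $Z$ is constant.

For an integer $i_0\ge0$, build a tree $\mathcal T(i_0)$ as follows. The root $o=[m]$ has level $i_0$, and we set $x_o=0$ and $\Delta_o=2\sigma$. The nodes of level $i>i_0$ are the blocks of $\mathcal U_i$, each attached to the node of level $i-1$ that contains it. For such a node, $x_u$ is any one of its points. A node with $\Delta_u=0$ is a leaf, and its descendants are discarded.

Write $i(u)$ for the level of $u$. Along every path from the root,

$$\sum_u2^{i(u)/2}\Delta_u\le C(W+2^{i_0/2}\sigma).\tag{6}$$

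The last level $I$ satisfies $2^I\le\max(2^{i_0+1},2\log_2m)$.

**Theorem 1** *Let $L\ge1$ and $e^{-L}\le\delta\le1$. Let $\theta$ be a probability measure with density at most $e^L$ relative to the law of $\tilde g$. Suppose that $\tilde c$ matches $\theta$ to order*

$$k\ge C\delta^{-3}(\log m+L).$$

*Then, with $r=C\delta(W+\sigma\sqrt L)$, for every $z\in\mathbb R$,*

$$\theta(Z>z+r)-Ce^{-L}\ \le\ P(Z(\tilde c)>z)\ \le\ \theta(Z>z-r)+Ce^{-L}.\tag{7}$$

*Proof:* Choose $i_0\ge0$ with $L\le2^{i_0}\le2L$, and use the tree $\mathcal T(i_0)$. Put

$$H_i=60\cdot2^i,\qquad M_i=e^{5\cdot2^i},\qquad\bar H=H_I,\qquad h_u=\delta\Delta_u\sqrt{H_{i(u)}}.$$

With $d$ as in (3), the assumption on $k$ gives $k\ge10d$.

For a node $u$, the function $f_u(y)=\max_{j\in u}\big(a_j+(x_j-x_u)'y\big)$ is $\Delta_u$-Lipschitz. At the root it equals $Z$. For a child $v$ of $u$, let $\ell_v(y)=(x_v-x_u)'y$. Both $f_v$ and $\ell_v$ are $\Delta_u$-Lipschitz, and

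$$f_u=\max_{v\text{ child of }u}(f_v+\ell_v).\tag{8}$$

*Step 1: A surrogate value at every node.* Let $u$ be a non-leaf node of level $i$. Cover the interval of radius $2\Delta_u\sqrt{H_i}$ around $Ef_u(\tilde g)$ by at most $5/\delta$ disjoint intervals $[b,b+h_u)$.

A *cell* of $u$ is the set of $y$ for which $f_u(y)$ lies in a given one of these intervals and a given child is the first maximizer in (8). Each cell thus names a value $b$ and a child. There are at most $(5/\delta)2^{2^{i+1}}\le M_i$ cells. They are disjoint, and by concentration they miss $\gamma$-measure at most $2e^{-2H_i}$. Summing over the cells of $u$,

$$\Big\|1-\sum_Ap_A\Big\|_2\le\sqrt2\,e^{-H_i}+M_ie^{-2\bar H}\le3e^{-H_i}.$$

Moment matching and Chebyshev's inequality give $P(\sum_Ap_A(\tilde c)<1/2)\le36e^{L-2H_i}$.

Let $A_u$ be the first cell that maximizes $|p_A(\tilde c)|$, and let $b_u$ be its value. Both are random, and $\tilde c$ need not belong to $A_u$. Except with probability $36e^{-H_i}$,

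$$|p_{A_u}(\tilde c)|\ge\frac1{2M_i}.\tag{9}$$

At a leaf, $f_u$ is constant. There we take $A_u=\mathbb R^n$ and $b_u=f_u$, so that (9) holds trivially.

*Step 2: Neighboring surrogates are consistent.* Let $v$ be a child of a node $u$ of level $i$. Fix a cell $A$ of $u$ with value $b$, and a cell $B$ of $v$ with value $\hat b$.

On $A$ we have $f_v+\ell_v\le b+h_u$, and on $B$ we have $f_v\ge\hat b$. Thus (4) holds for

$$f=f_v,\qquad\lambda=\ell_v+\hat b-b-h_u.$$

Suppose in addition that $A$ names the child $v$. Then $f_v+\ell_v\ge b$ on $A$, and $f_v\le\hat b+h_v\le\hat b+2h_u$ on $B$. Thus (4) also holds for

$$f=-f_v,\qquad\lambda=b-\hat b-2h_u-\ell_v.$$

In either case, apply Lemma 2 with $H=H_i$ and $\Delta=\Delta_u$. Consider the event that $A_u=A$, that $A_v=B$, that (9) holds at both nodes, and that $\lambda(\tilde c)\ge h_u$. By Markov's inequality, it has probability at most $CM_i^2M_{i+1}^2e^{-H_i}$.

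There are at most $M_{i+1}$ edges below level $i$, and at most $M_iM_{i+1}$ pairs of cells for each. The total for this level is at most

$$CM_i^3M_{i+1}^4e^{-H_i}=Ce^{-5\cdot2^i}.$$

Sum over $i\ge i_0$, and add the failure probabilities of (9). Outside an event of probability $Ce^{-L}$, at every non-leaf node $u$,

$$b_v+\ell_v(\tilde c)\le b_u+2h_u\quad\text{for every child }v,$$

$$b_v+\ell_v(\tilde c)\ge b_u-3h_u\quad\text{for the child named by }A_u.$$

Now $Z(\tilde c)$ is the maximum of $b_w+x_w'\tilde c$ over the leaves $w$. Add the first inequality along every path, and the second along the path of named children. By (6), outside the same event,

$$|Z(\tilde c)-b_o|\le3\max_{\text{paths}}\sum_uh_u\le C\delta(W+\sigma\sqrt L).\tag{10}$$

*Step 3: The law of the surrogate at the root.* Write $h=h_o$, $H=H_{i_0}$ and $M=M_{i_0}$. Fix $z$, and let $B=\{Z\le z-h\}$.

For every root cell $A$ with value above $z$, (4) holds with $f=-Z$ and $\lambda\equiv h$. Lemma 2 gives $E[p_A(\tilde c)^2p_B(\tilde c)^2]\le Ce^{-H}$. Together with (9), this yields

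$$P\big(b_o>z,\ |p_B(\tilde c)|>e^{-L}\big)\le CM^3e^{2L-H}\le Ce^{-L}.$$

On the other hand, Markov's inequality and Definition 1 give

$$P\big(|p_B(\tilde c)|\le e^{-L}\big)\le\frac{E_\theta(1-p_B)^2}{(1-e^{-L})^2}\le E_\theta T_s1_{B^c}+Ce^{-L}.$$

Let $\tilde g_1$ be drawn from the kernel of $T_s$ at $\tilde g$. By (2),

$$E_\theta T_s1_{B^c}\le\theta(Z>z-2h)+e^LP\big(Z(\tilde g_1)-Z(\tilde g)>h\big)\le\theta(Z>z-2h)+e^{-L}.$$

Hence $P(b_o>z)\le\theta(Z>z-2h)+Ce^{-L}$.

Repeat the argument with $B=\{Z\ge z+2h\}$, $f=Z$, and the cells with value at most $z$. This gives $P(b_o\le z)\le\theta(Z\le z+3h)+Ce^{-L}$. Since $h\le C\delta\sigma\sqrt L$, these two bounds and (10) prove (7). □

The theorem covers $\theta$ equal to the law of $\tilde g$. It also covers that law conditioned on a support set of probability at least $e^{-L}$.

### 3.3 The Threshold for the Expected Optimal Value

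**Theorem 2** *Let $m\ge2$, and let $k\ge2$ be even.*

*(a) If $k\ge\log m$, then*

$$C^{-1}(\log m/k)^4\le\Gamma(m,k)\le C(\log m/k)^{1/4}.$$

*(b) If $k\le\log m$, then*

$$C^{-1}m^{1/k}\sqrt{k/\log m}\le\Gamma(m,k)\le Cm^{1/k}\sqrt{k/\log m}.$$

*In particular, along any sequence of such pairs, $\Gamma(m,k)\to0$ if and only if $k/\log m\to\infty$.*

*Proof:* The function $\Gamma$ is nondecreasing in $m$ and nonincreasing in $k$. In Steps 1 and 2, we normalize $x_1=0$ and $\max_ja_j=0$.

*Step 1: The upper bound in (b).* This is the usual chaining argument. In $\mathcal T(0)$, let $\xi_i$ be the maximum of $2^{-i/2}|\ell_v(\tilde c)|/\Delta_u$ over the edges $(u,v)$ with $v$ of level $i$. There are at most $\min(m,2^{2^i})$ such edges. By (6),

$$|Z(\tilde c)|\le\max_j|x_j'\tilde c|\le CW\max_i\xi_i.$$

If $2^{i+1}\le k$, the moments of order $2^{i+1}$ give $P(\xi_i>t)\le(4/t^2)^{2^i}$. The maximum of $\xi_i$ over these levels, all of which have $i\ge1$, therefore has second moment at most $C$.

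For the other levels, put $t_i=2^i/k>1/2$ and $T=(\log_2m)/k$. The moments of order $k$ give $E\xi_i\le t_i^{-1/2}2^{\min(t_i,T)}$. When $T\ge1$, these terms sum to at most $CT^{-1/2}2^T$. Since $0\le EZ(\tilde g)\le W$, the bound follows.

If $k\ge4\log_2m$, only levels of the first kind occur. In that case we also obtain

$$EZ(\tilde c)^2\le CW^2.\tag{11}$$

*Step 2: The upper bound in (a).* Let $t=k/\log m$. Step 1 gives $\Gamma(m,k)\le\Gamma(\lceil e^k\rceil,k)\le C$, so we may assume that $t$ is large. Theorem 1 then applies with $\theta=\gamma$, $\delta=t^{-0.3}$ and $L=\log t$.

Integrate (7) over $|z|\le W\sqrt t$. On the remaining range, use (11) for both $\tilde c$ and $\tilde g$. This gives

$$|EZ(\tilde c)-EZ(\tilde g)|\le r+CWt^{-1/2}\le CWt^{-0.3}\sqrt{\log t}\le CWt^{-1/4}.$$

*Step 3: The lower bound in (a).* By monotonicity, assume $k\ge4$. Take a dimension $n$ with $\tau=k/n\ge2$. Richter's theorem [17] states that the integrals of $N$ integrable functions are reproduced by a positive measure with at most $N$ atoms. Hence some $\tilde c$ with at most $\binom{n+k}{n}\le(5\tau)^n$ atoms matches $\tilde g$ to order $k$.

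Let $S$ be the set of its atoms of norm at most $R=140\tau\sqrt n$. Define

$$Z(y)=\max_{x\in S}\big(x'y-\tfrac12|x|^2\big)=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,S)^2.$$

Some atom has norm at most $\sqrt n$, and $E|\tilde c|^4\le3n^2$. Therefore

$$E\operatorname{dist}(\tilde c,S)^2\le\frac{4E|\tilde c|^4}{R^2}\le\frac n{1600\tau^2}.$$

A ball of radius $\rho$ has $\gamma$-measure at most $(\rho\sqrt{e/n})^n$. With $\rho=\sqrt n/(20\tau)$, the balls around $S$ have total measure at most $1/2$. Hence $E\operatorname{dist}(\tilde g,S)^2\ge n/(800\tau^2)$. It follows that

$$EZ(\tilde c)-EZ(\tilde g)\ge\frac n{3200\tau^2},\qquad W\le R\sqrt n=140\tau n.$$

Thus $\Gamma(m,k)\ge\tau^{-3}/C$ whenever $(5\tau)^n\le m$.

For $n=1$, this conclusion holds for every $m\ge2$. Indeed, $Z$ is then an affine function plus a nonnegative combination of functions $\max(0,y-b)$, with total weight at most $2R$. One of these functions has a gap of at least $\tau^{-3}/C$.

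Now put $t=k/\log m$ and $n=\max\{1,\lfloor\log m/(C_1\log2t)\rfloor\}$, with $C_1$ a large constant. Then $2\le\tau\le2C_1t\log2t$, and $(5\tau)^n\le m$ if $n\ge2$. This gives $\Gamma(m,k)\ge t^{-4}/C$.

*Step 4: The lower bound in (b).* Step 3 and monotonicity give $\Gamma(m,k)\ge1/C$, so we may assume that $m^{1/k}$ is large. Put $b=\sqrt k\,m^{1/k}/5\ge\sqrt k$, and let $\tilde z$ be a standard normal scalar.

For $l\le k/2$, the Hermite polynomials satisfy $|\mathrm{He}_l(b)|=|E(b+\mathrm i\tilde z)^l|\le(2b)^l$. Hence

$$\sum_{l\le k/2}\frac{\mathrm{He}_l(b)^2}{l!}\le\Big(\frac{8eb^2}{k}\Big)^{k/2}<m.$$

By Cauchy–Schwarz, the functional $p\mapsto Ep(\tilde z)-p(b)/m$ on univariate polynomials of degree at most $k$ has a positive definite Hankel matrix. It is therefore represented by a positive measure. Adding an atom of mass $1/m$ at $b$ gives a law that matches $\tilde z$ to order $k$.

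Let $\tilde c_1,\dots,\tilde c_m$ be independent with this law. Then $E\max_j\tilde c_j\ge b/2-1$, while $E\max_j\tilde g_j\le\sqrt{2\log m}$. Thus $\Gamma(m,k)\ge(b/2-1)/\sqrt{2\log m}-1$, which has the required order. □

In both lower bounds, $EZ(\tilde c)>EZ(\tilde g)$. The same estimates therefore hold for the worst case of $(Z_k^*-EZ(\tilde g))/W$.

### 3.4 A Semidefinite Formulation

For even $k$, the standard relaxation of (1) optimizes over linear functionals $\Lambda_1,\dots,\Lambda_m$ on $\mathcal P_k$:

$$\begin{aligned}Z_k^{\rm sdp}=\max\ &\sum_j\Lambda_j(a_j+x_j'y)\\ \text{s.t. }&\sum_j\Lambda_j(p)=Ep(\tilde g),&&\forall p\in\mathcal P_k,\\ &\Lambda_j(p^2)\ge0,&&\forall p\in\mathcal P_{k/2},\ j\in[m].\end{aligned}$$

Conditioning on the optimal index shows that $Z_k^*\le Z_k^{\rm sdp}$. For $k=2$, this is program (7) of [15]. The proof of Theorem 1 uses an actual random vector, so the relaxation needs a separate argument. Expansions of smoothed squares are used for a different purpose in [22].

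**Theorem 3** *Let $0<\epsilon\le1$, and let $k\ge C\epsilon^{-3/2}\log^{5/2}(m/\epsilon)$ be even. Then $Z_k^{\rm sdp}\le EZ(\tilde g)+\epsilon W$.*

*Proof:*

*Step 1: A smoothed nonnegative function is nearly a sum of squares.* Let $v_0\ge0$ lie in $L^2(\gamma)$, let $N\ge1$ be an integer, and put $s=\epsilon/N$. Define

$$v_{i+1}=T_sv_i-(T_s\sqrt{v_i})^2\ge0.$$

Every nonnegative random variable $Y$ with a finite fourth moment satisfies $(\operatorname{Var}Y)^2\le\frac4{27}EY^4$. Indeed, if $EY^2=1$ and $EY^4=1/\alpha$, Hölder's inequality gives $(EY)^2\ge\alpha$, and $\alpha(1-\alpha)^2\le4/27$. Applying this to the kernel of $T_s$ gives $\|v_{i+1}\|_2\le\frac12\|v_i\|_2$. By induction,

$$T_\epsilon v_0=v_N+\sum_{i<N}T_{(N-1-i)s}\big[(T_s\sqrt{v_i})^2\big].$$

Let $d=\lceil3Ns^{-3/2}\rceil$, and replace each $T_s\sqrt{v_i}$ by the polynomial of Lemma 1. This changes its square by at most $3e^{-N}\|v_i\|_2$ in $L^2$. The operators $T_t$ map a square to an average of squares without raising the degree. We thus obtain a sum of squares $q\in\mathcal P_{2d}$ with

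$$\|T_\epsilon v_0-q\|_2\le7\cdot2^{-N}\|v_0\|_2.$$

*Step 2: Bounding the relaxation.* The case $W=0$ is trivial. Normalize $W=1$, $x_1=0$ and $\max_ja_j=0$.

Raise every intercept below $-m/\epsilon$ to that value. This does not decrease $Z_k^{\rm sdp}$. It increases $EZ(\tilde g)$ by at most $2\epsilon$, as we see by comparing each raised function with one of intercept zero and using $\max(0,t-b)\le t^2/(4b)$.

Let $\hat Z(y)=Z(e^\epsilon y)$. For each $j$, apply Step 1 to $v_0=\hat Z-a_j-e^\epsilon x_j'y$, which has norm at most $Cm/\epsilon$. Take $N=\lceil C\log(m/\epsilon)\rceil$. Projecting orthogonally onto $\mathcal P_{2d}$ gives

$$p-a_j-x_j'y=q_j+e_j.$$

Here $p$ is the projection of $T_\epsilon\hat Z$, the polynomial $q_j$ is a sum of squares, and $\|e_j\|_2\le\epsilon/m$.

If $k\ge4d$, feasible functionals satisfy $\Lambda_j(e_j)^2\le\Lambda_j(1)\Lambda_j(e_j^2)\le\|e_j\|_2^2$. Therefore

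$$Z_k^{\rm sdp}\le E\hat Z(\tilde g)+\epsilon\le EZ(\tilde g)+(e^\epsilon-1)+\epsilon.$$

Rescaling $\epsilon$ by a constant completes the proof. □

## 4 Moment Bounds for Integer Programs

In an integer program, $m$ is usually exponentially large, so the power of $\log m$ matters. An $N\times N$ assignment problem has $N^2$ coefficients and $\log m\le N\log N$. By Theorem 2, if the coefficients have standard normal marginals and are $O(\epsilon^{-4}N\log N)$-wise independent, the expected maximum weight is within a factor $1\pm\epsilon$ of its value under full independence. A requirement of order $\log^2m$ would exceed the number of coefficients.

The same is true of unconstrained binary quadratic programs.

**Corollary 1** *Let $N\ge2$ and*

$$Z(c)=\max\Big\{\sum_{i<j}c_{ij}s_is_j\ \Big|\ s\in\{-1,1\}^N\Big\}.$$

*Let $e^{-N}\le\delta\le1$. If $\tilde c$ matches a standard normal vector to order $C\delta^{-3}N$, then*

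$$P\big(|Z(\tilde c)-EZ(\tilde g)|>C\delta N^{3/2}\big)\le Ce^{-\delta^2N/2}.$$

*Proof:* Here $m\le2^N$, $\sigma\le N$ and $W\le\sigma\sqrt{2\log m}\le2N^{3/2}$. Apply Theorem 1 with $L=N$, and then concentration for $Z(\tilde g)$. □

The limit of $EZ(\tilde g)/N^{3/2}$ is the ground state energy of the Sherrington–Kirkpatrick model, which is determined by the Parisi formula [18]. Corollary 1 shows that $k$-wise independent standard normal couplings give the same limit in probability whenever $k/N\to\infty$, although there are $N(N-1)/2$ couplings.

## 5 Range of Dependent Random Variables

The range $\max_ic_i-\min_ic_i$ of $n\ge2$ variables corresponds to $\mathcal X=\{e_i-e_j\mid i\ne j\}$, where the $e_i$ are the unit vectors. Thus $m\le n^2$.

### 5.1 Application to Random Walks

Moment matching is preserved by linear maps, so it passes from increments to partial sums. Theorem 2 gives the following.

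**Corollary 2** *Suppose that the $n$ increments of a walk match a centered normal vector, with any covariance, to an even order $k\ge2\log n$. Then the expected range of the partial sums is within a factor $1\pm C(\log n/k)^{1/4}$ of that of the normal walk.*

### 5.2 Application to Best-Worst Choice Probabilities

Choice probabilities are derivatives of the expected maximum utility with respect to the intercepts. Theorem 2 is uniform in the intercepts, so it controls these derivatives too. The curvature estimate used below is a form of anti-concentration for differences of normal maxima; compare Belloni, Fang and Shen [2].

**Corollary 3** *In standard form, suppose that $|x_i-x_j|\ge\kappa>0$ for $i\ne j$. Let $\tilde c$ match $\tilde g$ to order $k$, and let $J(\cdot)$ be an optimal index under any tie-breaking rule. Then the total variation distance between the laws of $J(\tilde c)$ and $J(\tilde g)$ is at most $2(W/\kappa)\sqrt{\Gamma(m,k)}$.*

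*Proof:* Fix $S\subseteq[m]$, and let $Z_t$ be $Z$ with $t$ added to the intercepts in $S$. Replace the maximum by $\beta^{-1}\log\sum_j\exp(\beta\,\cdot)$, with associated weights $\pi_j$. Let $G_\beta(t)$ be the expectation of this function at $\tilde g$. Gaussian integration by parts gives

$$\kappa^2G_\beta''(t)=\kappa^2\beta E[\pi(S)\pi(S^c)]\le\beta E\sum_{i<j}\pi_i\pi_j|x_i-x_j|^2=E\sum_j\pi_jx_j'\tilde g\le W.$$

Integrate twice and let $\beta\to\infty$. For $t>0$, writing $\Gamma=\Gamma(m,k)$, we obtain

$$tP(J(\tilde c)\in S)\le EZ_t(\tilde c)-EZ_0(\tilde c)\le tP(J(\tilde g)\in S)+\frac{t^2W}{2\kappa^2}+2\Gamma W.$$

Take $t=2\kappa\sqrt\Gamma$. □

For best-worst choice with a utility covariance of condition number $\chi$, we have $W/\kappa\le2\sqrt{\chi\log n}$. Suppose that the utilities match a probit model to an even order $k\ge2\log n$. Then the joint best-worst probabilities are within

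$$C\sqrt{\chi\log n}\,(\log n/k)^{1/8}$$

of the probit probabilities in total variation. This is the distance reported for $k=2$ in Table 1 of [15].

## 6 Conclusions

Moment bounds with normal moments approach the normal value, uniformly over instances, exactly when their order grows faster than the logarithm of the number of feasible points. The dimension, mean and covariance do not enter this threshold.

Three questions remain open. The exponents $4$ and $1/4$ in Theorem 2(a) do not match. We do not know whether the semidefinite relaxation converges at order proportional to $\log m$, as the exact bound does. Finally, Theorem 1 needs a reference law dominated by a multiple of a normal law, and we do not know whether the same threshold holds for independent coefficients with arbitrary marginals.
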